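# A Short Proof of the PAC Bound for Composite Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the PAC bound of Bradley and Guestrin [3] for learning Conditional Random Fields by composite likelihood. An elementary scalar inequality places a quadratic below the loss of each sample, and Hoeffding's inequality for vectors is applied once, to the coefficients of that quadratic. The proof needs no third derivatives of the loss, no estimates of empirical eigenvalues, and no union bound. It recovers the original error radius and exponent exactly. It also lowers the prefactor in the failure probability to 2 and removes the side condition on the number of likelihood components.

## 1 Introduction

Maximum likelihood estimation (MLE) for a Conditional Random Field (CRF) [9] involves a partition function that is usually intractable. Maximum composite likelihood estimation (MCLE) [11] avoids it by fitting the conditional distributions of blocks of variables. Blocks of size one give pseudolikelihood [2], and a single block gives MLE.

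Bradley and Guestrin [3, Theorem 4.3] proved a finite sample bound on the parameter error of MCLE. Their proof expands the empirical loss to third order and treats each order separately:

- The gradient is concentrated coordinate by coordinate.
- The Hessian of every component is concentrated entry by entry, and a perturbation argument then controls its least eigenvalue.
- The third derivatives are computed and bounded.

A cubic is then optimized and the failure probabilities are merged. For the sharper form of the bound, the merging requires an extra hypothesis on the number of components.

We replace these steps with two observations. First, the excess loss of one sample is a sum of cumulant generating functions, so near the target it lies above an explicit quadratic, with no remainder term. Second, a quadratic is determined by its vector of coefficients. Concentration of this one vector therefore bounds the empirical loss from below in every direction at once. Convexity then confines the estimator.

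Sec. 4 states the results. The appendix proves them in full, including the concentration inequality.

## 2 Related Work

The analysis in [3] extends that of [16] for Ising models. We keep one step from both: a convex function that is larger on a sphere than at its center has its minimizers inside the sphere (c.f., [5]).

We know of no later proof of the theorem of [3] itself. The closest general method is self-concordance [1, 14], which has been applied to CRF likelihoods [12, 13]. It bounds third derivatives by second derivatives, integrates that differential inequality, and, under random design, proves separate tail bounds for the gradient and the Hessian. The fixed-point method of [8] and the localization scheme used recently in [10] also need a gradient bound together with control of the empirical Hessian on a neighborhood. In our proof, Lemma 6.1 replaces all control of the Hessian away from the target, and one tail bound replaces the two.

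The individual tools are not new. Lemma 6.1 is an elementary version of quadratic lower bounds in [1, 6]. In particular, [6] obtains the constant $1/4$ for the population log loss by expanding a moment generating function. Lemma 6.2 and the use of $\cosh$ in its proof are from [15] (see also [7]). Concentrating a random matrix as a Euclidean vector is standard in kernel methods (c.f., [17]), and conditional resampling is used to study pseudolikelihood in [4]. Our contribution is to apply the lower bound sample by sample, to concentrate the resulting quadratic as a single object, and to show that this gives the full theorem.

## 3 Learning CRF Parameters

We use the setting of [3]. The model is

$$P_\theta(Y|X)=\frac{\exp\left(\theta^T\phi(Y,X)\right)}{Z(X;\theta)},\qquad \theta\in\mathbb{R}^r. \tag{1}$$

The variables are discrete or real, and every feature satisfies $|\phi_t|\le\phi_{max}$. We observe $n$ i.i.d. samples $z=(y,x)$ from $P(X)P_{\theta^*}(Y|X)$.

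Fix a family $\mathcal{A}=\{A_i\}$ of blocks of output variables, called *components*. The loss of one sample is

$$f_z(\theta)=-\sum_i\log P_\theta(y_{A_i}\,|\,y_{\setminus A_i},x). \tag{2}$$

Let $\ell_{CL}$ be its expectation and $\hat\ell_{CL}$ its average over the samples. For $\lambda\ge0$ and $p\in\{1,2\}$, an estimate $\hat\theta$ is any solution of

$$\min_\theta\ \hat\ell_{CL}(\theta)+\lambda\|\theta\|_p. \tag{3}$$

Feature $t$ *participates* in $A_i$ if it depends on a variable in that block. No feature participates in more than $M_{max}$ components. Let $C_i$ be the least eigenvalue of the Hessian at $\theta^*$ of the $i$th term of $\ell_{CL}$, taken over the participating parameters. Let $\rho_t$ be the sum of the $C_i$ over the components in which $t$ participates.

Overcomplete features are handled in [3] by projecting to a minimal representation. We allow signed features, so our results apply to the projected model as well.

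## 4 Sample Complexity Bounds

Each bound below asserts that, with the stated probability, Eq. (3) has a solution and every solution obeys the bound. Theorems 4.1 and 4.3 and Corollary 4.4 carry the same numbers as their counterparts in [3].

### 4.1 Parameter Estimation: MLE

We begin with a single component containing all of $Y$, so that $\ell_{CL}$ is the log loss $\ell_L$.

**Theorem 4.1.** ***(MLE PAC bound)*** *Let $\nabla^2\ell_L(\theta^*)\succeq C_{min}I$ with $C_{min}>0$. Fix $\xi\in(0,1)$ and set $\lambda=\frac{C_{min}^2}{2^6r^2\phi_{max}^3}n^{-\xi/2}$. Then*

$$\|\hat\theta-\theta^*\|_1\le\frac{C_{min}}{4r\phi_{max}^3}\,n^{-\xi/2}$$

*with probability at least $1-2\exp\left(-\frac{C_{min}^4\,n^{1-\xi}}{2^{13}r^4\phi_{max}^8}\right)$.*

The prefactor in [3] is $2r(r+1)$. This case will need no separate argument.

### 4.2 Parameter Estimation: MCLE

The proof is most transparent when the accuracy $\epsilon$ is left free.

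**Theorem 4.2.** ***(MCLE error tail)*** *Let $\nabla^2\ell_{CL}(\theta^*)\succeq\rho I$ with $\rho>0$. Let $0<\epsilon\le\frac{1}{2\phi_{max}}$ and $0\le\lambda\le\frac{\rho\epsilon}{16r}$. Then $\|\hat\theta-\theta^*\|_1\le\epsilon$ with probability at least*

$$1-2\exp\left(-\frac{n\rho^2\epsilon^2}{2^9r^2M_{max}^2\phi_{max}^2}\right). \tag{4}$$

Only the total Hessian appears, so individual components may be singular. One choice of $\epsilon$ gives the main theorem.

**Theorem 4.3.** ***(MCLE PAC bound)*** *Let $0<C_{min}\le\min_iC_i$ and $C_{min}\le\rho_{min}\le\min_t\rho_t$. Fix $\xi\in(0,1)$ and set $\lambda=\frac{C_{min}^2}{2^6r^2M_{max}\phi_{max}^3}n^{-\xi/2}$. Then*

$$\|\hat\theta-\theta^*\|_1\le\frac{\rho_{min}}{4rM_{max}\phi_{max}^3}\,n^{-\xi/2} \tag{5}$$

*with probability at least*

$$1-2\exp\left(-\frac{\rho_{min}^4\,n^{1-\xi}}{2^{13}r^4M_{max}^4\phi_{max}^8}\right). \tag{6}$$

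*The same holds if $\lambda$ is defined with $\rho_{min}^2$ in place of $C_{min}^2$.*

This contains Theorem 4.3 of [3]. That theorem assumes a consistent estimator, so each parameter participates in some component and $\rho_{min}=\min_t\rho_t\ge C_{min}$. It asserts Eq. (5) with two probability bounds:

- The first is Eq. (6) with the larger prefactor $2r(|\mathcal{A}|r+1)$ and with $C_{min}$ in place of $\rho_{min}$.
- The second is Eq. (6) with the larger prefactor $4r$, under an upper bound on $|\mathcal{A}|$.

Both follow from Eq. (6). We cover two values of $\lambda$ because [3] states the theorem with the first and proves it with the second.

Solving Eq. (4) for $n$ gives a sample size.

**Corollary 4.4.** ***(MCLE sample complexity)*** *In the setting of Theorem 4.2, let $\delta\in(0,1)$. The $L_1$ error is at most $\epsilon$ with probability at least $1-\delta$ whenever*

$$n\ge\frac{2^9M_{max}^2\phi_{max}^2}{\rho^2}\,\frac{1}{(\epsilon/r)^2}\,\log\frac{2}{\delta}. \tag{7}$$

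The best bound in [3] has $\log(4r/\delta)$ as its last factor, so Eq. (7) removes the logarithmic dependence on $r$.

The corollary in [3] states no upper limit on $\epsilon$. Our range includes every radius that Eq. (5) can produce, and some limit is necessary. To see this, take MLE with $Y\in\{0,1\}^m$, the single feature $\prod_jY_j$, and $\theta^*=\log(2^m-1)$. Then $\rho=1/4$ for every $m$, and for $\delta=1/8$ and a large constant $\epsilon$ either formula would allow $n=2$. But with probability $1/4$ both samples have feature value 0. In that case no minimizer is positive, so the error exceeds $\epsilon$ once $m$ is large.

## 5 Discussion

The PAC bound for composite likelihood follows from a scalar inequality, one concentration step, and convexity. The components enter only through bounds on the entries of one random vector, which is why their number does not appear in the result.

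The Euclidean norm on that vector matches a theorem stated in terms of $\phi_{max}$ and a least eigenvalue. It ignores the rest of the spectrum, so it does not give affine-invariant bounds such as those of [14]. It would be interesting to know whether a weighted norm recovers such bounds with an equally short proof.

## 6 APPENDIX

Throughout, write $M=M_{max}$ and $b=\phi_{max}$.

### 6.1 The Loss and Its Derivatives

Fix a sample $z=(y,x)$. Obtain $z_i'$ from $z$ by redrawing block $A_i$ from $P_{\theta^*}(\cdot\,|\,y_{\setminus A_i},x)$, and put $D_i=\phi(z_i')-\phi(z)$. Write $\mathbf{E}_z$ for expectation over the redraw.

Moving from $\theta^*$ to $\theta^*+u$ multiplies the numerator of $P_\theta(y_{A_i}|y_{\setminus A_i},x)$ by $e^{u^T\phi(z)}$ and its normalizer by $\mathbf{E}_z\,e^{u^T\phi(z_i')}$. Hence

$$f_z(\theta^*+u)-f_z(\theta^*)=\sum_i\log\mathbf{E}_z\,e^{u^TD_i}. \tag{8}$$

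This is a sum of cumulant generating functions of bounded vectors. It is therefore convex in $u$, and its gradient and Hessian at $u=0$ are

$$g_z=\sum_i\mathbf{E}_z[D_i],\qquad H_z=\sum_i\mathbf{Cov}_z[D_i]=\sum_i\mathbf{Cov}_z[\phi(z_i')].$$

When $z$ follows the target distribution, so does $z_i'$. Also, coordinate $t$ of $D_i$ vanishes unless $t$ participates in $A_i$, so each entry of $g_z$ or $H_z$ has at most $M$ nonzero terms. Thus

$$\mathbf{E}[g_z]=0,\qquad \mathbf{E}[H_z]=\nabla^2\ell_{CL}(\theta^*),\qquad |(g_z)_t|\le2Mb,\qquad |(H_z)_{st}|\le Mb^2. \tag{9}$$

Boundedness of the features justifies differentiating under the expectation in the second identity.

### 6.2 Parameter Estimation with MCLE

The first lemma supplies the quadratic lower bound.

**Lemma 6.1.** *If $|W-\mathbf{E}W|\le1$, then $\log\mathbf{E}e^W\ge\mathbf{E}W+\frac14\mathbf{Var}\,W$.*

**Proof:** We may assume $\mathbf{E}W=0$. Let $\sigma^2=\mathbf{Var}\,W\le1$. For $w\ge-1$,

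$$e^w\ge1+w+\tfrac{w^2}{2}+\tfrac{w^3}{6}\ge1+w+\tfrac{w^2}{3}.$$

Since $\log(1+a)\ge\frac{a}{1+a}$, we get $\log\mathbf{E}e^W\ge\log\left(1+\frac{\sigma^2}{3}\right)\ge\frac{\sigma^2}{3+\sigma^2}\ge\frac{\sigma^2}{4}$. ■

The second lemma is Hoeffding's inequality for vectors [15].

**Lemma 6.2.** *Let $U_1,\dots,U_n$ be independent mean-zero vectors in a Euclidean space, with $\|U_j\|\le K$. For $s>0$,*

$$P\left[\Big\|\tfrac1n\textstyle\sum_jU_j\Big\|\ge s\right]\le2\exp\left(-\frac{ns^2}{2K^2}\right).$$

**Proof:** Let $\tau=s/K^2$. The function $q\mapsto\cosh(\tau\sqrt q)$ has a power series with nonnegative coefficients, so it is increasing and convex on $[0,\infty)$. For a fixed vector $a$,

$$\|a+U_j\|^2\le\|a\|^2+K^2+2\langle a,U_j\rangle.$$

The right side lies between $(\|a\|-K)^2$ and $(\|a\|+K)^2$, and its mean is their midpoint. Bounding the function by its chord gives

$$\mathbf{E}\cosh(\tau\|a+U_j\|)\le\frac{\cosh(\tau\|a\|-\tau K)+\cosh(\tau\|a\|+\tau K)}{2}=\cosh(\tau\|a\|)\cosh(\tau K).$$

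By independence and induction, $\mathbf{E}\cosh(\tau\|\sum_jU_j\|)\le\cosh^n(\tau K)\le e^{n\tau^2K^2/2}$. Markov's inequality now bounds the probability by $2e^{-n\tau s+n\tau^2K^2/2}=2e^{-ns^2/(2K^2)}$. ■

**Proof of Theorem 4.2:** Put $R=\epsilon/\sqrt r$, and let $v$ be any Euclidean unit vector, so that $\|Rv\|_p\le\|Rv\|_1\le\epsilon$. Given $z$, the variable $Rv^TD_i$ is within $2b\epsilon\le1$ of its mean. Applying Lemma 6.1 to each term of Eq. (8) gives

$$f_z(\theta^*+Rv)-f_z(\theta^*)\ \ge\ Rv^Tg_z+\tfrac{R^2}{4}v^TH_zv\ =\ \big\langle V_z,\,(v,vv^T)\big\rangle. \tag{10}$$

Here $V_z=\big(Rg_z,\frac{R^2}{4}H_z\big)$ is viewed as a vector in $\mathbb{R}^{r+r^2}$, and $\|(v,vv^T)\|=\sqrt2$.

Summing squares of entries and using Eq. (9),

$$\|V_z-\mathbf{E}V_z\|^2\le rR^2(2Mb)^2+r^2\tfrac{R^4}{16}(2Mb^2)^2=M^2b^2\epsilon^2\left(4+\tfrac{b^2\epsilon^2}{4}\right)\le\tfrac92M^2b^2\epsilon^2.$$

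Let $\bar V$ be the average of $V_z$ over the samples. Apply Lemma 6.2 with $K^2=\frac92M^2b^2\epsilon^2$ and $s=\frac{3\rho R^2}{16\sqrt2}$, for which $\frac{s^2}{2K^2}=\frac{\rho^2\epsilon^2}{2^9r^2M^2b^2}$. With at least the probability in Eq. (4),

$$\sqrt2\,\|\bar V-\mathbf{E}V_z\|<\tfrac{3}{16}\rho R^2. \tag{11}$$

Assume Eq. (11), and let $G(u)$ be the objective of Eq. (3) at $\theta^*+u$ minus its value at $\theta^*$. By Eq. (9), $\langle\mathbf{E}V_z,(v,vv^T)\rangle\ge\rho R^2/4$. At $u=Rv$ the penalty changes by at most $\lambda\epsilon\le\rho R^2/16$. Averaging Eq. (10) and using Cauchy–Schwarz, we obtain for every unit $v$

$$G(Rv)\ \ge\ \tfrac14\rho R^2-\sqrt2\,\|\bar V-\mathbf{E}V_z\|-\tfrac1{16}\rho R^2\ >\ 0.$$

Since $G$ is convex and $G(0)=0$, it follows that $G(u)>0$ whenever $\|u\|_2\ge R$. The continuous function $G$ therefore attains its minimum, and every minimizer satisfies $\|u\|_1\le\sqrt r\,\|u\|_2<\epsilon$. ■

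The remaining statements follow by substitution.

**Proof of Theorem 4.3:** Let $u_{A_i}$ denote the coordinates of $u$ that participate in $A_i$. Then

$$u^T\nabla^2\ell_{CL}(\theta^*)\,u\ \ge\ \sum_iC_i\|u_{A_i}\|_2^2\ =\ \sum_t\rho_tu_t^2\ \ge\ \rho_{min}\|u\|_2^2,$$

so we may take $\rho=\rho_{min}$ in Theorem 4.2. Let $\epsilon$ be the right side of Eq. (5). A diagonal entry of the Hessian is at least $\rho_{min}$ and, by Eq. (9), at most $Mb^2$. Hence $\epsilon\le\frac{1}{4rb}\le\frac1{2b}$. Next,

$$\frac{\rho\epsilon}{16r}=\frac{\rho_{min}^2}{2^6r^2Mb^3}\,n^{-\xi/2},$$

so both values of $\lambda$ are allowed. With this $\epsilon$, Eq. (4) is exactly Eq. (6). ■

**Proof of Theorem 4.1:** Apply Theorem 4.3 to a single component, with $M=1$ and $\rho_{min}=C_{min}$. ■

**Proof of Corollary 4.4:** Under Eq. (7), the failure probability in Eq. (4) is at most $\delta$. ■
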